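# What can be learned from many small historical studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ historical studies of size $m$ estimate a common $q$-dimensional parameter by smooth estimating equations, and that only their published output survives. When $K\gg m$, small-sample bias dominates the usual pooled estimate. We determine what can still be recovered, for $K$ up to any power of $m$. With estimates alone the optimal error is $(Km)^{-1/2}+m^{-1}$. With sandwich covariance matrices it is $(Km)^{-1/2}+m^{-2}$, and for $m\ll K\ll m^3$ the optimal variance is exactly $(q+4)/2$ times that of the raw data. A closed-form estimator attains this bound without knowledge of the estimating equations. For a scalar parameter, publishing the two factors of the sandwich separately removes the error floor at every order. The optimal variance factors are then $1,\ 5/2,\ 35/8,\ 105/16,\dots$

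## 1. Introduction

A historical estimate is often pooled from many small studies. The effect of a single drug may have been measured in hundreds of laboratories, and a demographic rate in hundreds of districts. Davidov and Rudas (2020) show how the uncertainty of historical estimates enters a current analysis when the number of historical studies is fixed. Their discussion raises two further matters: studies that replicate one another, and standards for what a study should publish. The two are linked. Replication averages out sampling error but leaves bias intact, and whether that bias can be removed depends on what was published.

With a fixed number of studies, inverse-variance weighting of maximum likelihood estimates is as efficient as a joint analysis of the raw data (Lin and Zeng, 2010). Averaging remains efficient while $K\ll m$, and in general fails beyond that range (Zhang et al., 2013; Rosenblatt and Nadler, 2016). Guerre and Wang (2026) allow estimated weights and a growing number of groups, under conditions that keep the bias negligible. Larger $K$ can be reached if each study returns to its data and corrects its own bias (Zhang et al., 2013; Gu and Chen, 2023), but a reader of the literature cannot arrange that. The skewness and the mode of study results have been used to detect or resist publication bias and outliers (Lin and Chu, 2018; Hartwig et al., 2020). To our knowledge, the optimal use of uncorrected output from general estimating equations has not been determined.

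The following table summarizes our findings. Variances are relative to an analysis of all the raw data.

| Each study publishes | Optimal error | Optimal variance factor |
|---|---|---|
| Its estimate | $(Km)^{-1/2}+m^{-1}$ | $1$ if $K\ll m$; infinite if $K\gg m$ |
| Also its sandwich matrix | $(Km)^{-1/2}+m^{-2}$ | $(q+4)/2$ if $m\ll K\ll m^3$; infinite if $K\gg m^3$ |
| Also the sandwich factors ($q=1$) | $(Km)^{-1/2}$ | $\dfrac{(2r+3)!!}{3\,(2r)!!}$ if $m^{2r-1}\ll K\ll m^{2r+1}$ |

Several ingredients are classical. These include the cumulant formulas behind bootstrap intervals (Efron, 1987; Hall, 1992), the derivative factor in the density of an M-estimator (Skovgaard, 1990), and higher-order Gaussian kernels (Wand and Schucany, 1990). The main new tool is a formula showing which features of a model are visible in the distribution of published results.

Section 2 formulates the problem, Section 3 states the results, and Section 4 applies them to a current study. Section 5 discusses their scope. The Appendix contains the proofs.

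## 2. Notation and formulation

A study observes $m$ independent copies of a random function $\psi(t)=\psi(t,Y)$ from $\Theta=\{t\in\mathbb R^q:|t|\le2\}$ to $\mathbb R^q$. We call the law of this function the *model*. It belongs to $\mathcal M_k(L)$ if $\mathbb E\exp(\|\psi\|_{C^k}/L)\le2$ and, for some $|\eta|<1$,

$$\mathbb E\psi(\eta)=0,\qquad |\mathbb E\psi(t)|\ge|t-\eta|/L\ \text{ on }\Theta,\qquad \mathbb E\psi(\eta)\psi(\eta)^T\succeq I/L.$$

Put $D=\mathbb E\nabla\psi(\eta)$, $V=\mathbb E\psi(\eta)\psi(\eta)^T$ and $\Sigma=D^{-1}VD^{-T}$. With bars denoting sample means, the study computes the root $T$ of $\bar\psi(T)=0$ and

$$\widehat D=\overline{\nabla\psi}(T),\qquad \widehat V=\overline{\psi\psi^T}(T),\qquad \widehat\Sigma=\widehat D^{-1}\widehat V\widehat D^{-T}.$$

If there is no unique root, or a singular value of $\widehat D$ or $\widehat V$ falls outside $[1/m,m]$, set $(T,\widehat V,\widehat D)=(0,I,-I)$. This event has probability smaller than any power of $1/m$.

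We compare three reports:

- **Report 1** is $T$.
- **Report 2** is $(T,\widehat\Sigma)$.
- **Report 3** is $(T,\widehat V,\widehat D)$.

The $K$ studies are independent, their sizes are known, and $K,m\to\infty$. Except in Theorem 3.1, they share one model and one size. The pooled raw data then give asymptotic variance $\Sigma/(Km)$. All upper bounds hold uniformly over $\mathcal M_k(L)$.

The lower bounds hold even if the estimating equation is known. They use *polynomial models* of degree $J$. In these,

$$\psi(t,y)=y_0+y_1(t)+\dots+y_J(t),$$

where $y_j$ is a homogeneous polynomial map of degree $j$, and the coefficient vector $y$ has a smooth, compactly supported density. For $q=J=1$, the estimator $T$ is a ratio of two sample means.

We say that a variance factor $v$ *cannot be improved* at the density $p_0$ if

$$\liminf\ \inf_{\check\eta}\ \sup_{|p/p_0-1|\le\varepsilon}\mathbb E_p\,\ell\big(\sqrt{Km}\,\Sigma(p_0)^{-1/2}\{\check\eta-\eta(p)\}\big)\ \ge\ \mathbb E\,\ell(\sqrt v\,G)$$

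for every $\varepsilon>0$ and every bounded, continuous, symmetric, quasi-convex loss $\ell\ge0$. Here $G\sim\mathcal N_q(0,I)$, and the infimum is over all estimators based on the $K$ reports.

## 3. Results

### 3.1 Standard errors reveal the bias

The starting point is an identity that holds for every estimating equation. With $T^\circ=T-\mathbb ET$,

$$\mathbb ET-\eta=\tfrac12\Big\{m\,\mathbb E\big[T^\circ\,(T^{\circ T}\Sigma^{-1}T^\circ)\big]-\operatorname{Cov}\big(T,\operatorname{tr}\Sigma^{-1}\widehat\Sigma\big)\Big\}+O(m^{-2}).\tag{1}$$

The right side can be estimated from the variation of Report 2 across studies.

For studies of sizes $m_j$, put $W_j=m_j\widehat\Sigma_j^{-1}$ and $W=\sum_jW_j$. Let $\tilde\eta=W^{-1}\sum_jW_jT_j$ be the inverse-variance estimator, and let $Q_j=(T_j-\tilde\eta)^TW_j(T_j-\tilde\eta)$. Define

$$\widehat\eta=\tilde\eta-\frac12W^{-1}\sum_{j=1}^KQ_jW_j(T_j-\tilde\eta).\tag{2}$$

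**Theorem 3.1.** *Let the studies have possibly different models in $\mathcal M_4(L)$, a common $\eta$, and sizes $m\le m_j\le Lm$. Then*

$$\widehat\eta-\eta=O_p\big((Km)^{-1/2}+m^{-2}\big).$$

*If $K/m^3\to0$, then*

$$W^{1/2}(\widehat\eta-\eta)\Rightarrow\mathcal N_q\Big(0,\frac{q+4}{2}I\Big).$$

The correction needs no tuning and no knowledge of the estimating equations. It does increase the variance, and this cost is unavoidable.

**Theorem 3.2.** *Suppose that $K/m\to\infty$ and $K\le m^A$ for some fixed $A$. With Report 2, the factor $(q+4)/2$ cannot be improved at any polynomial model of degree $J\ge3$ in $\mathcal M_4(L)$. For $q=1$, degree $J\ge1$ suffices.*

**Remark 1.** For a scalar parameter and $m\ll K\ll m^3$, estimates and standard errors thus retain exactly two fifths of the information in the raw data. When $K\ll m$, one should use $\tilde\eta$, which loses nothing.

### 3.2 Error floors

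Further replication eventually stops helping, whatever estimator is used.

**Theorem 3.3.** *Let $j\in\{1,2\}$, fix $A$ and $k\ge4$, and let $L$ exceed a constant depending on $q$. There is $c>0$ such that, for $K\le m^A$ and every estimator $\check\eta$ based on Report $j$,*

$$\sup_{\mathcal M_k(L)}\mathbb P\big(|\check\eta-\eta|\ge c\,m^{-j}\big)\ge\tfrac12-o(1).$$

The term $(Km)^{-1/2}$ is unavoidable even with raw data. Hence the plain average has the optimal rate for Report 1, and (2) has the optimal rate for Report 2.

### 3.3 Three numbers remove the floor

One might expect each additional published number to remove one more order of bias. For a scalar parameter, the third number removes all remaining orders. Put

$$v_r=\sum_{i=0}^r\frac{(2i+1)!}{4^i(i!)^2}=\frac{(2r+3)!!}{3\,(2r)!!}.$$

**Theorem 3.4.** *Let $q=1$ and $r\ge0$, and let $k$ be sufficiently large in terms of $r$. There is an estimator $\widehat\eta_r$ based on Report 3, not depending on the model, with the following properties.*

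1. *If $K\ge m^{2r-1}$, then $\widehat\eta_r-\eta=O_p((Km)^{-1/2}+m^{-r-1})$ on $\mathcal M_k(L)$.*
2. *If $K/m^{2r-1}\to\infty$ and $K/m^{2r+1}\to0$, then $\sqrt{Km/\Sigma}\,(\widehat\eta_r-\eta)\Rightarrow\mathcal N(0,v_r)$.*
3. *If $K/m^{2r-1}\to\infty$ and $K\le m^A$, there is a polynomial model at which $v_r$ cannot be improved with Report 3.*

The estimator subtracts from the average of the $T_j$ a function of finitely many sample cumulants of the reports. The Appendix constructs this function by solving a triangular system.

**Remark 2.** A study that reports $\widehat\Sigma=\widehat V/\widehat D^2$ has already computed $\widehat V$ and $\widehat D$. The floor $m^{-2}$ is caused entirely by publishing only their combination.

## 4. Illustrations and applications

### 4.1 Type I problems

In the terminology of Davidov and Rudas (2020), a Type I study estimates $\theta$ from $n$ new observations while holding $\eta$ at a historical value. Let $D_\theta$ and $D_\eta$ be the expected derivatives of its estimating function, and $\Sigma_\psi$ the variance of that function.

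Suppose that $nW^{-1}$ converges in probability to a positive definite $S$, and that $K\ll m^3$. Under the regularity conditions of their Theorem 3.1, substituting (2) gives an asymptotically normal estimator of $\theta$ with variance

$$D_\theta^{-1}\Big[\Sigma_\psi+\frac{q+4}{2}D_\eta SD_\eta^T\Big]D_\theta^{-T}.$$

Substituting $\tilde\eta$ instead generally produces a bias of order $\sqrt{K/m}$ standard errors.

### 4.2 Type II problems

Now let the current study supply $n$ raw observations from the historical model, with $m\ll K\ll m^3$.

If $n\gg K/m$, estimate the bias coefficient $b$ of Lemma 1 from these observations. Subtracting $\widehat b/m$ from the average of the $T_j$ leaves an additional error $O_p(m^{-1}n^{-1/2}+m^{-2})$. This is negligible, so the variance factor returns to one.

If $n\ll K/m$, Theorem 3.2 is unchanged. Its proof uses densities at Hellinger distance $O(\sqrt{m/K})$, which $n$ observations cannot distinguish. Thus $K/m$ is the threshold size for a current study to restore full efficiency.

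### 4.3 Drug interaction studies

A test of Bliss independence uses the logarithm of each drug's no-effect probability $p$. For a binomial study and $T=\log\widehat p$, we have $\Sigma=(1-p)/p$. To first order,

$$m^2\kappa_3(T)=\frac{(1-p)(p-2)}{p^2},\qquad m\operatorname{Cov}(T,\widehat\Sigma)=-\frac{1-p}{p^2}.$$

Identity (1) recovers the familiar bias $-(1-p)/(2pm)$.

Inverse-variance weighting has first-order bias $(1+p)/(2pm)$. For $p=1/2$, $m=50$ and $K=200$, this is three standard errors, in the direction of spurious synergy. In this example one could reconstruct the counts and pool them. Estimator (2) removes the bias without knowing that the data were binomial.

## 5. Summary and discussion

The distribution of published results contains information about their own bias. The amount depends sharply on the report. Estimates alone reveal no order of the bias, sandwich matrices reveal one, and for a scalar parameter the separate factors reveal all of them. Each order extracted has an exact cost in variance.

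The lower bounds concern equal study sizes and flexible data distributions. A known parametric model can permit better results, and unequal sizes can permit extrapolation in $1/m_j$. We have not determined the optimal constants at the boundaries $K\asymp m^{2r+1}$, or a vector version of Theorem 3.4.

Estimator (2) needs the whole estimated vector and its whole covariance matrix. It also assumes a common $\eta$ and no selective publication. Since it uses third moments, it is sensitive to failures of these assumptions.

## Appendix: Proofs

Call a model *normalized* if $\eta=0$, $D=-I$ and $V=I$. An affine change of $t$ and a linear change of $\psi$ achieve this. Write $Z=\sqrt m(T-\eta)$, and let $y_j$ be the term of degree $j$ in the Taylor expansion of $\psi$ at $\eta$. For scalar Report 3 we use the coordinates $(T,\widehat V,-1/\widehat D)$.

Each report has a Taylor expansion in the centred sample means of the $y_j$ and their pairwise products. The remainder after degree $d$ is $O(m^{-(d+1)/2})$ in every $L^p$. This requires $k\ge d+1$ for $T$, and $k\ge d+2$ for the other coordinates. A product of $d$ centred means has expectation $O(m^{-\lceil d/2\rceil})$.

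Let $\kappa_\alpha$ be a joint cumulant of report coordinates, of order $|\alpha|$. For sufficiently large $k$, the standard cumulant expansion (Bhattacharya and Ghosh, 1978; Hall, 1992, Chapter 2) is

$$m^{|\alpha|-1}\kappa_\alpha=\sum_{i=0}^{l}c_{\alpha,i}\,m^{-i}+O(m^{-l-1}).\tag{3}$$

Here $c_{T,0}=\eta$. The other coefficients are universal polynomials in $D^{-1}$ and the moments of $y$. Identities among them may therefore be checked on polynomial models.

### Proof of Theorem 3.1

**Lemma 1.** *In a normalized model, let $b=c_{T,1}$, $\kappa_{abc}=c_{T_aT_bT_c,0}$ and $S_{c,ab}=c_{T_c\widehat\Sigma_{ab},0}$. Then, summing over repeated indices,*

$$2b_c=\kappa_{caa}-S_{c,aa}.\tag{4}$$

*Proof.* Evaluate $\psi$ and its derivatives at zero, and put

$$\Delta_{ab}=\partial_b\psi_a+\delta_{ab},\quad C_{abc}=\mathbb E\partial_b\partial_c\psi_a,\quad N_{abc}=\mathbb E\Delta_{ab}\psi_c,\quad P_{abc}=N_{abc}+N_{acb}+C_{abc}.$$

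To second order,

$$T_a=\bar\psi_a+\bar\Delta_{ab}\bar\psi_b+\tfrac12C_{abc}\bar\psi_b\bar\psi_c.$$

Hence $2b_c=P_{caa}$ and $\kappa_{abc}=\mathbb E\psi_a\psi_b\psi_c+P_{abc}+P_{bac}+P_{cab}$.

The linear term of $\widehat\Sigma_{ab}$ is the sample mean of

$$\psi_a\psi_b-\delta_{ab}+\Delta_{ab}+\Delta_{ba}+(C_{abc}+C_{bac}+N_{acb}+N_{bca})\psi_c.$$

Thus $S_{c,ab}=\mathbb E\psi_a\psi_b\psi_c+P_{abc}+P_{bac}$. Subtracting and contracting $a$ with $b$ gives (4), and hence (1). ∎

Define

$$g_j(t)=\tfrac12W_j(T_j-t)\{q+4-(T_j-t)^TW_j(T_j-t)\}.$$

Since $\sum_jW_j(T_j-\tilde\eta)=0$, we have $\widehat\eta=\tilde\eta+W^{-1}\sum_jg_j(\tilde\eta)$.

Consider one study, normalized, and write $m$ for its size. Expand $T$ to degree three and $\widehat\Sigma^{-1}$ to degree two. The rule for products of centred means gives

$$\sqrt m\,\mathbb E(\widehat\Sigma^{-1}Z)_c=b_c-S_{a,ca}+O(m^{-1}),$$

$$\sqrt m\,\mathbb E\big[(\widehat\Sigma^{-1}Z)_c\,Z^T\widehat\Sigma^{-1}Z\big]=\kappa_{caa}+(q+2)b_c-(q+4)S_{a,ca}-S_{c,aa}+O(m^{-1}).$$

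By (4), the leading terms cancel in $g_j$. Therefore $\mathbb Eg_j(\eta)=O(m^{-1})$.

Also $\mathbb E[G_1^2(q+4-|G|^2)^2]=2(q+4)$, so in the original coordinates

$$\operatorname{Var}g_j(\eta)=\frac{q+4}{2}\,m_j\Sigma_j^{-1}+o(m).$$

Put $d=(Km)^{-1/2}+m^{-1}$. The same expansions give $\tilde\eta-\eta=O_p(d)$ and

$$W^{-1}\sum_j\nabla g_j(\eta)=-I+O_p(m^{-1}+K^{-1/2}).$$

The corresponding second and third derivatives are $O_p(md)$ and $O_p(m)$. Since $g_j$ is cubic,

$$\widehat\eta-\eta=W^{-1}\sum_jg_j(\eta)+O_p\big(d/m+dK^{-1/2}+md^3\big).$$

The remainder is $o_p((Km)^{-1/2})+O_p(m^{-2})$, and the means of the $g_j$ contribute $O_p(m^{-2})$. Finally, $(\sum_jm_j\Sigma_j^{-1})^{-1}W\to I$ in probability. Chebyshev's inequality and Lyapunov's theorem give the two assertions. ∎

### Two lemmas for the remaining proofs

Give each coefficient of $y_j$ the *weight* $j+1$, and add weights in products. The weight $w(\alpha)$ of a cumulant counts each $T$ coordinate once and every other coordinate twice.

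The influence function $\dot c_{\alpha,i}$ is the derivative of $c_{\alpha,i}$ with respect to the law of $y$. It is a polynomial in $y$, which we regard modulo constants. The next lemma finds its part of highest weight.

Let $\chi(z)=\sum_jx_j(z)$ have formal coefficients, weighted like those of $y$. Let $z$ solve $z=G+\chi(z)$ as a power series in $x$. For a function $F$ that is polynomial in $Z$ and smooth in its other arguments, define

$$\mathcal T[F]=\mathbb E\,F\big(Z=z,\ \widehat V=I+\chi(z)\chi(z)^T,\ \widehat D=\nabla\chi(z)-I\big).$$

Write $\mathcal T_w$ for the part of weight $w$. For $q=1$, a change of variables gives

$$\mathcal T[F]=\int F(z,1+\chi^2,\chi'-1)\,(1-\chi')\,\phi(z-\chi)\,dz,\tag{5}$$

where $\phi$ is the standard normal density.

Let $H_n$ denote the Hermite polynomials. For a cumulant index $\alpha$, let $H_\alpha$ be the Hermite polynomial in $Z$ indexed by its $T$ coordinates, multiplied by the deviations of its other coordinates from their limits.

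**Lemma 2.** *At a normalized polynomial model the following hold.*

*(a) The polynomial $\dot c_{\alpha,i}$ has weight at most $w(\alpha)+2i$. Its part of that weight is $\mathcal T_{w(\alpha)+2i}[H_\alpha]$.*

*(b) The series $\mathcal T[H_\alpha]$ has no terms of weight below $w(\alpha)$. Up to a nonzero constant, its part of weight $w(\alpha)$ is the coefficient indexed by $\alpha$ in*

$$\exp\{t\cdot\chi+\chi^TU\chi+2\operatorname{tr}(U\nabla\chi)\}\quad\text{for Report 2},\tag{6}$$

$$\exp\{t\chi+u\chi^2+v\chi'\}\quad\text{for scalar Report 3}.\tag{7}$$

*Here $\chi=\chi(t)$ and $U$ is symmetric.*

*Proof.* Let $R$ be the report with $T$ replaced by $Z$. Define polynomials $A_\alpha$ by the formal identity

$$e^{s\cdot R}/\mathbb Ee^{s\cdot R}=\sum_\alpha A_\alpha(R)s^\alpha/\alpha!.$$

The influence function of the $\alpha$th cumulant of $R$ is $m\,\mathbb E[A_\alpha(R)\mid Y_1=y]$. Therefore, as formal series,

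$$\sum_i\dot c_{\alpha,i}(y)m^{-i}=m^{w(\alpha)/2}\,\mathbb E[A_\alpha(R)\mid Y_1=y].$$

The coefficients of $A_\alpha$ differ from those of $H_\alpha$ by $O(m^{-1/2})$.

Substitute $y_j=m^{(j+1)/2}x_j$. At $t=z/\sqrt m$, the first observation contributes $\chi(z)$ to $\sqrt m\bar\psi$. It contributes $\chi\chi^T$ to $\widehat V$ and $\nabla\chi$ to $\widehat D$. The contributions of the other observations converge, with all moments, to $G-z$, $I$ and $-I$.

The conditional expectation is thus $\mathcal T[H_\alpha]+O(m^{-1/2})$, coefficient by coefficient in $x$. A monomial in $y$ of weight $w'$ consequently has coefficient $m^{(w(\alpha)-w')/2}\{\tau+O(m^{-1/2})\}$, where $\tau$ is its coefficient in $\mathcal T[H_\alpha]$. This proves (a).

For (b), the generating function of the $\mathcal T[H_\alpha]$ is

$$\mathbb E\exp\{t\cdot G-|t|^2/2+t\cdot\chi(z)+\operatorname{tr}U(\widehat\Sigma-I)\}.$$

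The first two terms shift $G$ by $t$. Give $t$ weight $-1$ and $U$ weight $-2$. Every term then has nonnegative total weight. The terms of weight zero result from replacing $z$ by $t$, and $\widehat\Sigma-I$ by $\chi\chi^T+\nabla\chi+\nabla\chi^T$. This gives (6), and (7) follows in the same way. ∎

Fix $N$ sufficiently large in terms of $A$, and put

$$c^m_\alpha=\sum_{i\le2N}c_{\alpha,i}m^{-i},\qquad \kappa^m_\alpha=m^{1-|\alpha|/2}c^m_\alpha.$$

**Lemma 3.** *Let $p_0$ be a polynomial model and $K\le m^A$. Consider finitely many smooth functions of its moments and of $1/m$. Suppose that at $1/m=0$ their influence functions are linearly independent, and let $f$ be the vector of these functions, centred.*

*(a) For all large $m$, any sufficiently small vector of changes in the functions is produced by a density $p_0(1+a\cdot f)$. Here $|a|$ is at most a constant times the size of the change.*

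*(b) If the change preserves all $c^m_\alpha$ with $|\alpha|\le N$, the total variation distance between the laws of the $K$ reports tends to zero.*

*(c) Suppose that $K\ge m$, $a\to0$, and each $\kappa_\alpha^m$ with $|\alpha|\le N$ changes by $K^{-1/2}(\delta_\alpha+o(1))$. Then the reports are locally asymptotically normal in $\delta$, with score*

$$\sum_\alpha\frac{\delta_\alpha}{\alpha!}\frac{(-\partial)^\alpha\phi_\Omega}{\phi_\Omega},$$

*where $\phi_\Omega$ is the limiting normal density of one report, centred and multiplied by $\sqrt m$.*

*Proof.* The limiting Jacobian in $a$ is the nonsingular matrix $\mathbb Eff^T$. The inverse function theorem gives (a).

Outside an exponentially unlikely event, the report is a smooth function of the sample mean of the monomials of degrees one and two in $y$. Its limiting covariance $\Omega$ is nonsingular by Lemma 2.

By van der Corput's estimate (Stein, 1993, Chapter VIII), the characteristic function of these monomials is $O(|\xi|^{-1/2})$, uniformly for small $a$. By compactness, its modulus is also uniformly below one away from the origin.

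We use the following standard result. For bounded vectors with an integrable power of their characteristic function, a smooth nondegenerate function of the sample mean has an Edgeworth expansion of every order in total variation. The expansion is determined by the formal cumulants (Bhattacharya and Rao, 1976, Theorem 19.2; Bhattacharya and Ghosh, 1978, Lemma 2.1 and Theorem 2). Its proof, by Fourier inversion and a change of variables, is uniform under the bounds just given.

Hence, for large $N$, the law of one scaled report is within $o(1/K)$ of the Edgeworth density formed from the $\kappa^m_\alpha$ with $|\alpha|\le N$. This proves (b).

For (c), restrict these densities to the ball of radius $\log m$, where they are positive, and normalize them. The added error is $o(1/K)$. At a point $\rho$ of the ball, the ratio of the perturbed density to the original is

$$1+K^{-1/2}\{\text{score}(\rho)+o(1)(1+|\rho|)^C\}.$$

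Expanding the logarithm and applying Lyapunov's theorem proves (c). ∎

We also use the asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under local asymptotic normality with information $\mathcal I$, a target with local derivative $B$ has minimax risk at least that of $\mathcal N(0,B\mathcal I^{-1}B^T)$, for the losses of Section 2.

### Proof of Theorem 3.2

Normalize $p_0$. We first show that the leading cumulants of order at most three, other than those of type $TT$, have independent influence functions.

By Lemma 2, it suffices to treat each weight separately. We must show that the terms of (6), as $x$ varies, span the relevant polynomials in $(t,U)$. Weights one and two are immediate.

*Weight three: types $t^3$ and $tU$.* Every linear map from $\mathbb R^q$ to symmetric matrices is the symmetrized gradient of a quadratic vector field. The terms in $x_2$ therefore project onto all of type $tU$. The choices $x_2=v(v\cdot t)^2$ and $x_0=v$ give

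$$(v\cdot t)^3+4(v\cdot t)v^TUv,\qquad \tfrac16(v\cdot t)^3+(v\cdot t)v^TUv.$$

Together they give every pure cubic.

*Weight four: types $t^2U$ and $U^2$.* The terms quadratic in $x_1$ project onto all of type $U^2$. Put

$$P_1=(w\cdot t)^2v^TUv,\quad P_2=(v\cdot t)^2w^TUw,\quad P_3=(v\cdot t)(w\cdot t)v^TUw.$$

The choice $x_3=v(w\cdot t)^3$ gives $(w\cdot t)^2v^TUw$. Polarization gives $P_1+2P_3$ and $P_2+2P_3$. The choice $x_1=vw^T-wv^T$ gives $P_1+P_2-2P_3$. Thus $P_1$ is in the span, and such polynomials span type $t^2U$.

*Weights five and six: types $tU^2$ and $U^3$.* Use $\operatorname{tr}(Ux_1)\operatorname{tr}(U\nabla x_2)$ and $\operatorname{tr}(Ux_1)^3$.

If $q=1$, the variables $x_0$ and $x_1$ suffice. At weight three use $x_0x_1$ and $x_0^3$. At weight four, $x_1^2$ and $x_0^4$ give $3t^2U+2U^2$ and $(t^2U+U^2)/2$. At weights five and six use $x_0^5$ and $x_0^6$.

Now fix $h,s\in\mathbb R^q$, and consider the score

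$$h\cdot z+\frac{(s\cdot z)(|z|^2-q-2)}{q+2}.\tag{8}$$

It is a sum of Hermite polynomials of degrees one and three. It therefore corresponds to a vector $\delta$ supported on $|\alpha|\in\{1,3\}$. Marginalizing to $z$ gives $\delta_T=h$ and $\sum_a\delta_{T_cT_aT_a}=2s_c$.

By Lemma 3(a), we can change each selected $\kappa^m_\alpha$ by $K^{-1/2}\delta_\alpha$, with $|a|=O(\sqrt{m/K})\to0$. Since $c_{TT,0}=c_{\widehat\Sigma,0}$ identically, the change in $\kappa^m_{TT}$ is $O((Km)^{-1/2})$. The same bound holds for cumulants of order four and above. So Lemma 3(c) applies.

The information of (8) is $I$ for $h$ and $2I/(q+2)$ for $s$, with no cross term. By (3) and (4),

$$\sqrt{Km}\,\{\eta(p)-\eta(p_0)\}\to h-s.$$

The asymptotic minimax variance is therefore at least $\{1+(q+2)/2\}I$. ∎

### Proof of Theorem 3.3

Take $q=1$ first. For a fixed weight $w$, define

$$\pi_{j,e}=[t^{w-j-2e}]\,\chi(t)^j\chi'(t)^e/j!,\qquad j+e\ge1,\quad j+2e\le w.$$

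Here brackets extract a coefficient. Write $\pi_j=\pi_{j,0}$, and let $(j)_n$ be the falling factorial. The coefficient of $t^{w-2b-2e}u^bv^e$ in (7) is

$$\frac1{b!\,e!}\sum_j(j)_{2b}\,\pi_{j,e}.\tag{9}$$

**Lemma 4.** *If $J\ge w$, the polynomials $\pi_{j,e}$ with $e\ne1$ are linearly independent. Moreover, $\pi_{j-1,1}=(w-j)\pi_j$.*

*Proof.* The identity follows by differentiating $\chi^j/j!$.

For independence, fix the degree $n=j+e$. The coefficient of $x_{i_1}\cdots x_{i_n}$, where $\sum_li_l=w-n$, is a positive multiple of the elementary symmetric polynomial of degree $e$ in $i_1,\dots,i_n$. It is nonzero exactly when at least $e$ indices are positive.

In a linear relation, a monomial with at most one positive index eliminates $e=0$. Monomials with exactly $2,3,\dots$ positive indices then eliminate the other terms in turn. ∎

We use the following normalized *reference model*, of degree $J=2N$. The $y_j$ are independent and symmetric about their means, with $\mathbb Ey_0^2=1$, $\mathbb Ey_1=-1$ and all other means zero. Take $y_1+1,y_2,\dots,y_J$ to have very small supports. This model and its small perturbations then belong to $\mathcal M_k(L)$.

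*Report 1.* The highest-weight part of $\dot c_{T^w,0}$ is proportional to $\pi_1+\dots+\pi_w$. That of $\dot c_{T,1}$ is $x_2+x_0x_1=\pi_1+\pi_2$, of weight three. These polynomials are independent.

By Lemma 3(a), we can preserve $c^m_{T^w}$ for all $w\le N$ while changing $m(c_T^m-\eta)$ by a fixed $\varepsilon>0$. The parameter then changes by $\varepsilon/m$.

*Report 2.* Setting $v=2u$ in (7) gives (6). At weight $w$, let $E_b$ be its coefficient of $t^{w-2b}u^b$. Then

$$E_0=\sum_j\pi_j,\qquad E_1=\sum_j(j^2-3j+2w)\pi_j.$$

For $b\ge2$, the polynomial $E_b$ involves terms $\pi_{j,b}$ that occur in no earlier $E$. Lemma 4 gives two consequences for $w\ge3$:

- The $E_b$ are independent.
- No nonzero combination of $\pi_4,\dots,\pi_w$ lies in their span.

Both use the fact that $j^2-3j$ is not constant on $\{1,2,3\}$.

At weight two there is the identity $c_{TT,0}=c_{\widehat\Sigma,0}$. Define

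$$\beta^m=m\big(c^m_{TT}-c^m_{\widehat\Sigma}\big),\qquad \gamma^m=m^2\Big(c^m_T-\frac{c^m_{TTT}-c^m_{T\widehat\Sigma}}{2m\,c^m_{TT}}-\eta\Big).$$

Both are smooth at $1/m=0$, the second because of (4). By Lemma 2, their limiting influence functions have highest-weight parts

$$\mathcal T_4[H_2-(\widehat\Sigma-1)],\qquad \mathcal T_5\big[H_1-\tfrac12H_3+\tfrac12H_1(\widehat\Sigma-1)\big].\tag{10}$$

To evaluate these, note that for a polynomial $h$, formula (5) gives

$$\mathcal T[\widehat\Sigma^{1/2}h(Z)]=\int h(z)\phi(z)e^{z\chi}\{1-\chi^4/4+O(\chi^6)\}\,dz.$$

On polynomials of degree at most five, integration against $(1-H_2/2+H_4/8)\phi$ gives the value at zero. Integration against $(H_1-H_3/2+H_5/8)\phi$ gives the derivative at zero.

Expand $\widehat\Sigma^{1/2}h$ in the $H_\alpha$ for these two choices of $h$. Modulo the $E_b$ of the same weight, the expressions in (10) become

$$\tfrac12x_0^4=12\pi_4,\qquad -\tfrac14(4x_0^3x_1+x_0^5)=-6\pi_4-30\pi_5.$$

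Neither lies in the corresponding span.

Lemma 3(a) thus applies to $\beta^m$, $\gamma^m$ and all $c^m_\alpha$ with $|\alpha|\le N$ other than $c^m_{\widehat\Sigma}$. Change $\gamma^m$ by a fixed $\varepsilon$ and preserve the rest. Preserving $\beta^m$ also preserves $c^m_{\widehat\Sigma}$. All the cumulants now agree, while $\eta$ changes by $\varepsilon/m^2$.

For both reports, Lemma 3(b) shows that the two models are asymptotically indistinguishable. The two-point testing bound proves the theorem for $q=1$.

For $q>1$, append independent Gaussian location equations $G_l-t_l$. The vector of values $\psi_1(T_1,Y_i)/\widehat D_{11}$ sums to zero and has squared length $m\widehat\Sigma_{11}$. By rotational invariance, the conditional law of the additional report entries depends on the first sample only through $\widehat\Sigma_{11}$, apart from the negligible default event. The additional entries therefore cannot distinguish the two models. ∎

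### Proof of Theorem 3.4

*Step 1: a closed system of unknowns.* Put

$$\mu_{jl}=[t^l]\,\mathbb E\psi(\eta+t)^j/j!,\qquad j\ge1,\ l\ge0,$$

and give it weight $j+l$. There are $w$ such unknowns at each weight $w\ge2$. Their influence functions have highest-weight parts $\pi_1,\dots,\pi_w$.

We claim that cumulants containing $-1/\widehat D$ at most once have expansions depending only on $\eta$ and the $\mu_{jl}$. Take $\eta=0$ and put $g(t)=t-\bar\psi(t)/D$. Then $T=g(T)$ and $1-g'(T)=\widehat D/D$. Lagrange's inversion formula gives

$$\frac{f(T)}{1-g'(T)}=\sum_{n\ge0}[t^n]\,f(t)g(t)^n.$$

This is a valid formal series, because its $n$th term has degree at least $n/2$ in the centred means $g(0)$ and $g'(0)$.

Apply it with $f(t)=t^a\{\overline{\psi^2}(t)\}^b$, and with this function multiplied by $\overline{\psi'}(t)$. The expectations on the right involve only

$$\mathbb E\psi(t)^j\qquad\text{and}\qquad\mathbb E\psi'(t)\psi(t)^j=\frac1{j+1}\frac d{dt}\mathbb E\psi(t)^{j+1}.$$

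This proves the claim for the moments $\mathbb E[T^a\widehat V^b/\widehat D]$ and $\mathbb E[T^a\widehat V^b]$, and hence for the cumulants.

*Step 2: the system is invertible.* Let $\mathcal A$ consist of these cumulant indices of weight at least two, omitting the pure indices $T^w$ with $w$ even. It has $w$ members of weight $w$. By (9) and Lemma 4, their highest-weight parts are multiples of $\sum_jP(j)\pi_j$, where $P$ runs through

$$(j)_{2b}\quad(0\le2b\le w),\qquad (w-j)(j-1)_{2b}\quad(0\le2b\le w-2).$$

The constant polynomial is omitted when $w$ is even.

For odd $w$, these polynomials have degrees $0,\dots,w-1$, so the system is invertible.

For even $w$, suppose that numbers $\pi_1,\dots,\pi_w$ annihilate all the forms. Put $s_n=\sum_j(j-1)_n\pi_j$, so that $s_w=0$. The equations are

$$s_n=-ns_{n-1}\quad(n=2,4,\dots,w),\qquad s_{n+1}=(w-n-1)s_n\quad(n=0,2,\dots,w-2).$$

Descending from $s_w$ gives $s_n=0$ for all $n\le w$, and hence $\pi=0$.

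By Lemma 2, the coefficient $c_{\alpha,i}$ involves only unknowns of weight at most $w(\alpha)+2i$. At each weight $w\ge3$, the $c_{\alpha,0}$ with $\alpha\in\mathcal A$ are thus an invertible linear function of the unknowns of that weight, plus a polynomial in lower ones. At weight two they are $V$ and $-1/D$. Rescaling extends these statements to models that are not normalized.

Solve this triangular system successively in powers of $1/m$. At order $m^{-i}$, an unknown of weight $w$ involves only cumulants in $\mathcal A$ of weight at most $w+2i$. Write $c_\alpha=m^{|\alpha|-1}\kappa_\alpha$. Substitution into (3) gives, for every $r$,

$$\eta=c_T-\sum_{i=1}^rm^{-i}B_i(c)+O(m^{-r-1}).\tag{11}$$

Here $B_i$ involves only indices in $\mathcal A$ of weight at most $2i+1$. It is a polynomial in the cumulants of weight at least three, with coefficients smooth in the two of weight two.

*Step 3: the coefficients that determine the variance.* At a normalized model, take influence functions in the formal identity (11). Extract weight $2l+1$ from the coefficient of $m^{-l}$. By Lemma 2,

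$$\mathcal T_{2l+1}\Big[H_1-\sum_{i\le l}\ \sum_{\alpha\in\mathcal A,\ w(\alpha)=2i+1}(\partial_\alpha B_i)H_\alpha\Big]=0,\qquad1\le l\le r.$$

By Step 2, these equations determine the displayed derivatives uniquely.

Put

$$h_r=\sum_{i=0}^r\frac{(-1/2)^i}{i!}H_{2i+1},\qquad F=-h_r(Z)\,e^{(\widehat V-1)/2}/\widehat D.$$

Integration against $h_r\phi$ gives the derivative at zero of any polynomial of degree at most $2r+1$. By (5),

$$\mathcal T[F]=\int h_r(z)\phi(z)e^{z\chi(z)}dz.$$

The part of $e^{z\chi(z)}$ of weight $w$ is a multiple of $z^w$. Therefore $\mathcal T_{2l+1}[F]=0$ for $1\le l\le r$.

Also, $F-H_1$ expands in the $H_\alpha$ with $\alpha\in\mathcal A$ of odd weight. Uniqueness and rescaling now give

$$-\frac{\partial B_i}{\partial c_{T^{2i+1}}}=\frac{(-1/2)^i}{i!\,\Sigma^i}.\tag{12}$$

*Step 4: the estimator.* Define $\widehat\eta_r$ by inserting sample cumulants into (11) and dropping the remainder. The standardized reports have bounded moments, so

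$$\widehat c_\alpha-c_\alpha=O_p(m^{|\alpha|/2-1}K^{-1/2}).$$

When $K\ge m^{2r-1}$, these errors are bounded in probability for all indices used, and those of weight two tend to zero.

Each index occurring in $B_i$ has $|\alpha|\le2i+1$, with equality only for $T^{2i+1}$. Its contribution to the error is therefore $O_p((Km)^{-1/2})$, and is of smaller order except for that index. This proves part 1.

Under the conditions of part 2, all the cumulant errors tend to zero. The delta method and (12) give, with $Z_j=\sqrt m(T_j-\eta)$,

$$\sqrt{Km/\Sigma}\,(\widehat\eta_r-\eta)=K^{-1/2}\sum_j\big\{h_r(Z_j/\sqrt\Sigma)-\mathbb Eh_r(Z_j/\sqrt\Sigma)\big\}+o_p(1).$$

Since $\mathbb Eh_r(G)^2=v_r$, Lyapunov's theorem proves part 2.

*Step 5: optimality.* For $r=0$, the claim is the usual bound for raw data. Let $r\ge1$ and take the reference model. There $T$ is asymptotically uncorrelated with the other report coordinates.

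Consider all cumulants of weight at most $2N$, except the pure even ones. Their leading influence functions are independent. For those containing $-1/\widehat D$ at most once, this is Step 2. For each multiplicity $e\ge2$, the forms (9) are triangular in the independent polynomials $\pi_{j,e}$.

By Lemma 3(a), we may change $c^m_{T^{2l+1}}$ by $s_l\,m^{l-1/2}K^{-1/2}$ for $0\le l\le r$, and preserve all the other selected cumulants. These changes tend to zero by assumption.

It remains to control the pure even cumulants of order $w\le N$. By Steps 1 and 2, each is an expansion in the cumulants of $\mathcal A$. Truncate it at weight $2N$; the error in $\kappa^m_{T^w}$ is $O(m^{-N})$. The term of order $m^{-i}$ involves $c^m_{T^{2l+1}}$ only if $2l+1\le w+2i-1$. The change in $\kappa^m_{T^w}$ is therefore $O(m^{-1/2}K^{-1/2})$.

Lemma 3(c) now applies with score $\sum_{l\le r}s_lH_{2l+1}(z)/(2l+1)!$. Its information is diagonal, with entries $1/(2l+1)!$. Using (11) to order $N-1$, together with (12), gives

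$$\sqrt{Km}\,\{\eta(p)-\eta(p_0)\}\to\sum_{l=0}^r\frac{(-1/2)^l}{l!}\,s_l.$$

The asymptotic minimax variance is thus at least

$$\sum_{l=0}^r\frac{(2l+1)!}{4^l(l!)^2}=v_r.$$

This proves part 3. ∎
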